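# Stable Updating of Sparse Symmetric Indefinite Factorizations

Claude

*Autonomous unpublished manuscript*

We show that a sparse symmetric indefinite factorization can be updated stably, at a cost analogous to that of a sparse Cholesky update. Given one assembly tree which covers every matrix in a sequence, we maintain a block $LDL^{\mathsf T}$ factorization of an expanded matrix. The factors are bounded and their sparsity pattern never changes. A rank-one change within a front has an amortized cost proportional to the sum of the squares of the front sizes on one path of the tree. This is $O(n)$ for planar problems and $O(w^2\log n)$ for problems of treewidth $w$. The factorization provides the inertia and solves equations. Its normwise backward error, relative to a bound on the data, is at most the unit roundoff times a polynomial in the size of the problem and the number of updates. No assumption is made about conditioning, and the matrices may be singular. We apply the result to active-set methods for quadratic programming.

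## 1. Introduction

Our subject is the sequence of linear systems which arises when an active-set method is applied to the problem

$$\text{minimize } \tfrac12x^{\mathsf T}Hx+c^{\mathsf T}x\quad\text{subject to}\quad Ax\ge b, \tag{1.1}$$

where $H$ and $A$ are sparse, $H$ is symmetric but may be indefinite, and some constraints may be equations. Each iteration has a working set $\mathcal I$ of constraints, with rows $A_{\mathcal I}$, and solves equations with the matrix

$$K(\mathcal I)=\begin{bmatrix}H&A_{\mathcal I}^{\mathsf T}\\ A_{\mathcal I}&0\end{bmatrix}. \tag{1.2}$$

Methods for nonconvex problems also rely on the *second-order condition* (SOC), that (1.2) be nonsingular with exactly $|\mathcal I|$ negative eigenvalues (Fletcher, 1971; Gould, 1991).

Each change to $\mathcal I$ adds or removes a row and a column. Gould (1991, Section 3) observed that the natural tool would be a sparse symmetric factorization which is updated symmetrically. He judged the prospect of finding one to be remote, and used instead an unsymmetric factorization of an expanded matrix. We show that the tool exists if the matrix is expanded symmetrically and the ordering is chosen for the whole of $H$ and $A$.

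Section 2 reviews earlier work and states the main theorem. The algorithm is developed in Section 3, its dense computations in Section 4 and its initialization in Section 5. We return to (1.1) in Section 6. Rounding errors are analysed in an appendix.

We write $\|\cdot\|$ for the two-norm, $\|\cdot\|_F$ for the Frobenius norm and $x_S$ for the part of $x$ indexed by $S$. Constants implied by $O(\cdot)$ are absolute. Complex matrices are only a notation for pairs of real ones, and $U^{\mathsf T}$ is the transpose without conjugation. A square root counts as one operation. Floating-point arithmetic follows the standard model, with unit roundoff $u$ and without overflow or underflow.

## 2. The updating problem

For positive definite matrices, Davis & Hager (1999, 2005) update a sparse Cholesky factor by visiting the columns on one path of the elimination tree. For dense indefinite matrices there is the scheme of Sorensen (1977), and there are updatable factorizations based on orthogonal transformations (Zhou & van der Veen, 2012; Mastronardi & Van Dooren, 2013). These do not preserve sparsity.

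For matrices which are both sparse and indefinite, the usual remedy is to keep the factors of an initial matrix and to collect the changes in a growing border (Gill *et al.*, 1990; Huynh, 2008; Gill & Wong, 2015). This is effective in practice. However, its accuracy depends on the conditioning of the initial matrix, and it must be restarted as the border grows.

Sparsity and stability compete even for a single matrix. The pivoting of Duff & Reid (1983) may cause fill which cannot be predicted from the pattern. Druinsky, Carlebach, & Toledo (2018) compute the inertia with guaranteed fill, but show that their method is not backward stable. Fürer, Hoppen, & Trevisan (2021) and Solomonik (2025) obtain bounds in terms of treewidth in exact arithmetic, and the latter leaves stability open. We know of no earlier symmetric updating method for indefinite matrices with guarantees on sparsity, work and stability together.

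DEFINITION 2.1 An *assembly tree* for a symmetric matrix $K$ of order $n$ is a rooted tree in which each node $t$ has at most two children and a nonempty *front* $V_t\subseteq\{1,\dots,n\}$. The nodes whose fronts contain any given index form a nonempty connected subtree, and

$$K=\sum_tF_t, \tag{2.1}$$

where $F_t$ is symmetric and is zero outside $V_t\times V_t$.

We put $f_t=|V_t|$ and regard $F_t$ as a matrix of order $f_t$. The parent of $t$ is $t^+$. The *interface* of $t$ is $S_t=V_t\cap V_{t^+}$, and is empty at the root. We put $w_t=|S_t|$ and $s=\sum_tw_t$, so that $\sum_tf_t=n+s$.

DEFINITION 2.2 A *modification at $t$* replaces $F_t$ by $F_t+\sigma zz^{\mathsf T}$, where $\|z\|=1$ and $\sigma$ has either sign. We let $\omega(t)$ be the sum of $f_\tau^2$ over the nodes $\tau$ on the path from $t$ to the root.

We give each front its own copy of its variables and join the copies by multipliers, as in the tearing method of Farhat & Roux (1991).

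DEFINITION 2.3 The *expanded matrix* $\hat K$, of order $\hat n=n+2s$, is the matrix of the quadratic form

$$\sum_tx_t^{\mathsf T}F_tx_t+2\sum_t\lambda_t^{\mathsf T}d_t,\qquad d_t=(x_{t^+})_{S_t}-(x_t)_{S_t}, \tag{2.2}$$

in the variables $x_t\in\mathbb R^{V_t}$ and $\lambda_t\in\mathbb R^{S_t}$.

LEMMA 2.1 *If $\|F_t\|\le1$ for all $t$, then*

$$\hat K=M^{\mathsf T}\left(K\oplus\begin{bmatrix}0&I_s\\ I_s&0\end{bmatrix}\right)M,$$

*where $\|M\|$ and $\|M^{-1}\|$ are bounded by a polynomial in $\hat n$. The first $n$ rows of $M$ select the copy of each variable which is nearest to the root.*

*Proof.* Let $x$ consist of these copies and let $d=(d_t)$. Every other copy is a component of $x$ less a sum of components of $d$. Thus $(x_t)\mapsto(x,d)$ is a bijection, and it and its inverse have entries $0$ and $\pm1$. The first sum in (2.2) becomes $x^{\mathsf T}Kx+2d^{\mathsf T}(M_1x+M_2d)$ with polynomially bounded $M_1$ and $M_2$. On putting $\lambda'=\lambda+M_1x+M_2d$, the whole form becomes $x^{\mathsf T}Kx+2d^{\mathsf T}\lambda'$. □

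In our main result, $\varepsilon=0$ in exact arithmetic. In floating-point arithmetic

$$\varepsilon=p(\hat n+k)\,u,$$

where $k$ is the number of modifications and $p$ is a fixed polynomial, and we assume that $\varepsilon<1$.

THEOREM 2.2 *Suppose that an assembly tree is given, that arbitrary modifications are presented one at a time at nodes $t_1,\dots,t_k$, and that $\|F_t\|\le1$ throughout. There is a deterministic algorithm which maintains a factorization*

$$T^{\mathsf T}(\hat K+E)T=LDL^{\mathsf T},\qquad D=\operatorname{diag}(\Gamma_tJ_t\Gamma_t^{\mathsf T}), \tag{2.3}$$

*where each $\Gamma_t$ is square and each $J_t$ is diagonal with entries $\pm1$, with the following properties.*

(i) *$L$ is block lower triangular. Its block column for node $t$ has orthonormal columns and at most $4f_t$ nonzero rows. The patterns of $L$, $D$ and $T$ depend only on the tree. Moreover $\|D\|=O(1)$, $\|T\|=O(1)$ and $\|T^{-1}\|=O(\max_tf_t^2)$.*

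(ii) *The storage is $O(\sum_tf_t^2)$. The number of operations, including the initial factorization, is*

$$O\Big(\sum_tf_t^3+\sum_{j=1}^k\omega(t_j)\Big). \tag{2.4}$$

(iii) *$E$ is symmetric and $\|E\|\le\varepsilon$. The stored $L$ and $T$ are within $\varepsilon$ of those in* (2.3).

(iv) *Let $\nu+s$ be the number of negative entries in all the $J_t$. Then $K$ has at most $\nu$ eigenvalues below $-\varepsilon$ and at most $n-\nu$ above $\varepsilon$. In particular, $\nu$ is the number of negative eigenvalues of $K$ if none lies in $[-\varepsilon,\varepsilon]$.*

(v) *Given $b$, the factors provide in $O(\sum_tf_t^2)$ operations a vector $x$ with $(K+\Delta K)x=b$, where $\Delta K$ is symmetric and $\|\Delta K\|\le\varepsilon$. In exact arithmetic this requires that $K$ be nonsingular.*

If the current $F_t$ are available to working accuracy, we may restart after every $\hat n^3$ modifications. This does not affect (2.4), and it makes $\varepsilon$ independent of $k$.

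Table 2.1 evaluates the bounds for three standard classes, excluding the cost of finding the tree. The last column is what it would cost to refactorize the fronts on a single path.

TABLE 2.1
*Orders of magnitude of the costs*

| Graph of $K$ | Storage, and one solve | Initial factorization | Update (amortized) | Refactorizing one path |
|---|---|---|---|---|
| treewidth or semi-bandwidth $w$ | $nw$ | $nw^2$ | $w^2\log n$ | $w^3\log n$ |
| planar | $n\log n$ | $n^{3/2}$ | $n$ | $n^{3/2}$ |
| cubic grid in three dimensions | $n^{4/3}$ | $n^2$ | $n^{4/3}$ | $n^2$ |

The first row uses a tree of depth $O(\log n)$ with $O(n/w)$ fronts of size $O(w)$, obtained by amalgamating small fronts and then balancing (Bodlaender & Hagerup, 1998). The others use nested dissection (George, 1973), with fronts at depth $j$ of size $O((n/2^j)^{1/2})$ and $O((n/2^j)^{2/3})$ respectively. For a general planar graph, these sizes follow on bisecting the interior and the boundary of each region simultaneously (Lipton & Tarjan, 1979; Bhatt & Leighton, 1984).

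The exponent two in $\omega$ is unlikely to be improved. Given a 0–1 matrix $G$ of order $w$ and 0–1 vectors $a$ and $b$, put

$$K=\begin{bmatrix}0&G_1\\ G_1^{\mathsf T}&0\end{bmatrix},\qquad G_1=\begin{bmatrix}I&G\\0&I\end{bmatrix},\qquad z=(0,b,a,0).$$

Then $\det(K+zz^{\mathsf T})/\det K=1-2a^{\mathsf T}Gb$. Both matrices have polynomially bounded condition numbers, and their inertias differ exactly when $a^{\mathsf T}Gb\ne0$. An update in $O(w^{2-\gamma})$ operations on $O(\log w)$-bit words, with $\gamma>0$ and polynomial preprocessing, would therefore refute the online matrix–vector conjecture (Henzinger *et al.*, 2015).

## 3. The basic algorithm

We work in exact arithmetic until the appendix. A Cholesky update is cheap because the Schur complement on each interface changes by a matrix of rank one. In the indefinite case that Schur complement may be huge or may not exist. Delaying pivots cures this, but a change of pivots makes further changes to the parent's front, and these can multiply along the path.

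We shall store the *graph* of each Schur complement instead. It is a Lagrangian subspace, and has the classical representation by a unitary matrix (Arnol'd, 1967). We show that a node which receives one elementary change to such a matrix need pass on only one.

DEFINITION 3.1 A *frame* is a unitary matrix $Z=X+\mathrm iY$, so that $X^{\mathsf T}X+Y^{\mathsf T}Y=I$ and $X^{\mathsf T}Y=Y^{\mathsf T}X$. A *rotation* of the frame replaces it by $ZR(q,\theta)$, where $q$ is a real unit vector and

$$R(q,\theta)=I+(e^{\mathrm i\theta}-1)qq^{\mathsf T}.$$

Each node $t$ has an *element frame* $Z_t^0$ of order $f_t$, which satisfies $Y_t^0=F_tX_t^0$, and an *interface frame* $Z_t$ of order $w_t$. Their rows are labelled by $V_t$ and $S_t$ respectively. A modification is a single rotation of an element frame.

LEMMA 3.1 *Let $Z$ be a frame with $Y=FX$, where $F$ is symmetric, and let $\|z\|=1$. Put*

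$$a=X^{\mathsf T}z,\qquad q=a/\|a\|,\qquad\theta=\arg\big(1+\sigma z^{\mathsf T}Ya+\mathrm i\sigma\|a\|^2\big). \tag{3.1}$$

*Then $ZR(q,\theta)=X'+\mathrm iY'$ satisfies $Y'=(F+\sigma zz^{\mathsf T})X'$.*

*Proof.* We have $X^{\mathsf T}(I+F^2)X=I$, so $XX^{\mathsf T}=(I+F^2)^{-1}$ and $a\ne0$. If $\xi\perp q$, then $Z\xi$ is unchanged and $z^{\mathsf T}X\xi=0$. It remains to check, with $x=Xq$ and $y=Yq=Fx$, that

$$x\sin\theta+y\cos\theta=(F+\sigma zz^{\mathsf T})(x\cos\theta-y\sin\theta).$$

Since $x+Fy=z/\|a\|$ and $z^{\mathsf T}x=\|a\|$, this reduces to $(1+\sigma z^{\mathsf T}Ya)\sin\theta=\sigma\|a\|^2\cos\theta$. □

We next relate the frames which meet at a node. Let $c$ range over the children of $t$ and put

$$\mathcal X+\mathrm i\mathcal Y=\operatorname{diag}\big(Z_t^0,\ (Z_c)_c,\ \overline{Z_t}\big).$$

This matrix has order $m_t=f_t+\sum_cw_c+w_t\le4f_t$ and acts on real vectors $\xi=(\xi_t^0,(\xi_c)_c,\xi_t)$. Each index in $V_t$ labels at most four of its rows. Let $\Pi$ be the orthogonal projector which replaces each component of a vector by the mean of those with the same label. The matrix

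$$U_t=\big(\Pi-\mathrm i(I-\Pi)\big)(\mathcal X+\mathrm i\mathcal Y)$$

is unitary, and

$$\|(\operatorname{Im}U_t)\xi\|^2=\|(I-\Pi)\mathcal X\xi\|^2+\|\Pi\mathcal Y\xi\|^2. \tag{3.2}$$

Thus $(\operatorname{Im}U_t)\xi=0$ says that, for each label, the values $\mathcal X\xi$ agree and the forces $\mathcal Y\xi$ balance.

Each node also holds a real orthogonal matrix $Q_t=[L_t\ \ W_t]$ of order $m_t$, where $W_t$ has $w_t$ columns. The algorithm preserves the condition

$$(\operatorname{Im}U_t)W_t=0. \tag{3.3}$$

Suppose that (3.3) holds and that $Z_t^0$, or the frame of a child, is then rotated. This multiplies $U_t$ on the right by $R(q,\theta)$, where $q$ is padded with zeros. If $w_t=0$, as at the root, there is nothing to restore. Otherwise we drop the subscript $t$, let $U$ be the rotated matrix, let $W_1$ denote the last $w-1$ columns of $Q$, and proceed as follows.

1. Apply a reflection to the last $w$ columns of $Q$ so that $W_1^{\mathsf T}q=0$.
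2. Find a real unit vector $q'$, zero outside its last $w$ components, with $W_1^{\mathsf T}q'=0$.
3. With $\Omega=\operatorname{Im}U+(\operatorname{Re}U)W_1W_1^{\mathsf T}$, find a real unit vector $(y,\beta)$ such that $\Omega y+\beta(\operatorname{Re}U)q'=0$.
4. Write $q'^{\mathsf T}y+\mathrm i\beta=\rho e^{\mathrm i\phi}$ with $\rho\ge0$, and put $v=y+(\rho-q'^{\mathsf T}y)q'$. Replace $U$ by $U'=UR(q',\phi)$. This is a rotation of $Z_t$ through $-\phi$.
5. Apply a reflection to the first $m-w+1$ columns of $Q$ so that the last of them is parallel to $(I-W_1W_1^{\mathsf T})v$.

The rotation of $Z_t$ is then handled by the parent in the same way.

THEOREM 3.2 *Steps 1–5 can always be carried out, and they restore* (3.3).

*Proof.* Steps 2 and 3 are homogeneous systems with one more unknown than equations. We have $\|v\|=1$ and $R(q',\phi)v=y+\mathrm i\beta q'$. Since $W_1^{\mathsf T}q'=0$, we also have $U'W_1=UW_1$ and $W_1^{\mathsf T}v=W_1^{\mathsf T}y$. The equation in step 3 therefore becomes

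$$(\operatorname{Im}U')v+(\operatorname{Re}U')W_1W_1^{\mathsf T}v=0. \tag{3.4}$$

Both rotations fix $W_1$, so the old condition (3.3) shows that $G=U'W_1$ is real. As $U'$ is unitary, $G^{\mathsf T}U'=W_1^{\mathsf T}$. Hence $G^{\mathsf T}\operatorname{Im}U'=0$ and $G^{\mathsf T}\operatorname{Re}U'=W_1^{\mathsf T}$. Multiplying (3.4) by $G^{\mathsf T}$ gives $W_1^{\mathsf T}v=0$, and then $(\operatorname{Im}U')v=0$. The new $W$ is $[\pm v\ \ W_1]$. □

No step depends on a nonzero pivot. If the solution in step 2 or 3 is not unique, any solution will do.

It remains to turn (3.3) into a symmetric factorization. Give each interface a diagonal matrix $C_t$ with entries $\pm1$, to be chosen in Section 4, and define

$$B_t=Y_t-C_tX_t,\qquad h_t(x,\xi)=x^{\mathsf T}C_tx+2x^{\mathsf T}B_t\xi-\xi^{\mathsf T}X_t^{\mathsf T}B_t\xi.$$

Note that $X_t^{\mathsf T}B_t$ is symmetric and $\|B_t\|\le\sqrt2$. We add $h_t$ on one side of the interface and subtract it on the other. (Opposite interface terms, with imaginary coefficients, are used to avoid resonance by Farhat, Macedo, & Lesoinne, 2000.) Let $T$ map the variables $(\xi_t^0,\xi_t)_t$ to

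$$x_t=X_t^0\xi_t^0,\qquad\lambda_t=B_t\xi_t+\tfrac12C_t\big((x_{t^+})_{S_t}+(x_t)_{S_t}\big), \tag{3.5}$$

and let $\Psi_t$ be the symmetric matrix of order $m_t$ for which

$$\xi^{\mathsf T}\Psi_t\xi=x_t^{\mathsf T}Y_t^0\xi_t^0+\sum_ch_c\big((x_t)_{S_c},\xi_c\big)-h_t\big((x_t)_{S_t},\xi_t\big).$$

Assign the $m_t-w_t$ variables $\xi_t^0$ and $(\xi_c)_c$ to block $t$, and order children before parents. Let $L$ have the block columns $L_t$, each row being placed according to its variable. Since $\xi_t$ belongs to block $t^+$, the matrix $L$ is square and block lower triangular.

THEOREM 3.3 *For any frames with $Y_t^0=F_tX_t^0$ and any signs $C_t$,*

$$T^{\mathsf T}\hat KT=\sum_t\Psi_t,\qquad\|\Psi_t\|=O(1),\qquad\|\Psi_t\xi\|=O\big(\|(\operatorname{Im}U_t)\xi\|\big), \tag{3.6}$$

*where the terms of the sum are padded with zeros. If* (3.3) *holds at every node, then $T^{\mathsf T}\hat KT=L\operatorname{diag}(D_t)L^{\mathsf T}$ with $D_t=L_t^{\mathsf T}\Psi_tL_t$.*

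*Proof.* The two occurrences of $h_t$ contribute

$$h_t\big((x_{t^+})_{S_t},\xi_t\big)-h_t\big((x_t)_{S_t},\xi_t\big)=2\lambda_t^{\mathsf T}d_t,$$

and $x_t^{\mathsf T}Y_t^0\xi_t^0=x_t^{\mathsf T}F_tx_t$. This proves the identity. The bound on $\|\Psi_t\|$ is immediate.

For $j=t$ or $j=c$, put $g_j=(x_t)_{S_j}-X_j\xi_j$. Differentiation shows that the blocks of $\Psi_t\xi$ are

$$(X_t^0)^{\mathsf T}\Big[Y_t^0\xi_t^0+\sum_c(Y_c\xi_c+C_cg_c)-(Y_t\xi_t+C_tg_t)\Big],\qquad B_c^{\mathsf T}g_c,\qquad-B_t^{\mathsf T}g_t,$$

where the vectors in brackets are added according to their labels. The $g_j$ have norm $O(\|(I-\Pi)\mathcal X\xi\|)$, and the sum of the terms in $Y$ has norm $O(\|\Pi\mathcal Y\xi\|)$. Now (3.2) gives the last part of (3.6). Under (3.3) we have $\Psi_tW_t=0$, and hence $\Psi_t=L_tD_tL_t^{\mathsf T}$. □

## 4. Linear algebra

Three tasks remain. We must

(a) carry out steps 1–5 in $O(m_t^2)$ operations,

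(b) maintain $D_t$ in the form $\Gamma_tJ_t\Gamma_t^{\mathsf T}$, and

(c) choose the signs $C_t$ so that $T$ is well conditioned.

An *event* at $t$ is a reflection of $Q_t$, a rotation of a frame occurring in $U_t$, or the reversal of one sign in $C_t$ or $C_c$. An event changes at most two of the matrices $X$, $Y$, $C$ and $Q$, each by a term of rank one and norm $O(1)$.

Call a matrix *derived* if it is a sum of $O(1)$ products, each of $O(1)$ factors taken from these matrices, their transposes and fixed matrices of norm $O(1)$. Changing the factors one at a time shows that an event alters a derived matrix by $O(1)$ terms $ab^{\mathsf T}$ with $\|a\|,\|b\|=O(1)$. These vectors are found by $O(1)$ matrix–vector products. The following matrices are derived:

- $\Omega$, and the last $w_t$ rows of $W_1$;
- the first $m_t-w_t$ rows of $L_t$, which form a diagonal block of $L$;
- $[B_t\ \ \eta_tI]^{\mathsf T}$, where $\eta_t=1/(16w_t^2)$ and $w_t\ge1$;
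- $D_t$.

For all but $D_t$ we keep a QR factorization with an explicit square orthogonal factor. Such a factorization can be updated by plane rotations in $O(m_t^2)$ operations after a rank-one change, or the addition or deletion of a column, whatever the rank of the matrix (Gill *et al.*, 1974).

The vector in step 2 is the last column of one of these orthogonal factors. In step 3 we append a column to a square triangular factor and annihilate it, from the bottom upwards, by plane rotations applied on the right. The product of these rotations, applied to the last coordinate vector, is a unit null vector. This settles (a).

For (b), we use the identity $2(ab^{\mathsf T}+ba^{\mathsf T})=(a+b)(a+b)^{\mathsf T}-(a-b)(a-b)^{\mathsf T}$ to write each change in $D_t$ as $O(1)$ terms $\pm gg^{\mathsf T}$ with $\|g\|=O(1)$. The next lemma is a version of the cancellation which underlies the signed URV decomposition of Zhou & van der Veen (2012).

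LEMMA 4.1 *Given $\Gamma$ of order $r$, its QR factors, $J$ and $g$, we can find in $O(r^2)$ operations a square $\Gamma'$, its QR factors and $J'$ such that*

$$\Gamma'J'\Gamma'^{\mathsf T}=\Gamma J\Gamma^{\mathsf T}\pm gg^{\mathsf T},\qquad\|\Gamma'\|_F^2\le\|\Gamma\|_F^2+\|g\|^2.$$

*Proof.* Find a unit null vector of $[\Gamma\ \ g]$ as above. Divide the columns into two groups according to their signs. A reflection within each group leaves the signed product unchanged and reduces the null relation to

$$\alpha_+g_++\alpha_-g_-=0,\qquad\alpha_+^2+\alpha_-^2=1,$$

where $g_\pm$ are single columns of the two groups. An empty group contributes no term. Suppose that $|\alpha_+|\ge|\alpha_-|$, the other case being symmetrical, and put $\tau=\alpha_-/\alpha_+$. Then

$$g_+g_+^{\mathsf T}-g_-g_-^{\mathsf T}=-(1-\tau^2)g_-g_-^{\mathsf T}.$$

Delete $g_+$ and multiply $g_-$ by $(1-\tau^2)^{1/2}$. Each operation is a rank-one change or the addition or deletion of a column. □

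We turn to (c). The signs do not occur in (3.3), so a reversal in $C_t$ affects only $T$, $D_t$ and $D_{t^+}$, and is never passed up the tree. We choose the signs by increasing a determinant, in the spirit of the permuted graph bases of Mehrmann & Poloni (2012). We regularize the determinant so that a singular $B_t$ causes no difficulty. Dropping the subscript, put

$$\ell_j=\eta^2\big[(\eta^2I+BB^{\mathsf T})^{-1}\big]_{jj},\qquad j=1,\dots,w.$$

These are the squared norms of the last $w$ rows of an orthonormal basis for the range of $[B\ \ \eta I]^{\mathsf T}$. They are therefore available from its QR factors in $O(w^2)$ operations. Initially, and after each rotation of $Z$, we apply the rule

$$\text{while some }\ell_j>3/(8w),\text{ reverse the }j\text{th sign of }C. \tag{4.1}$$

THEOREM 4.2 *Suppose that the $\ell_j$ are evaluated with errors of at most $1/(8w)$. Then* (4.1) *makes at most $5(w+k)$ reversals in the course of $k$ rotations, and $\|B^{-1}\|\le16w^2$ whenever it stops.*

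*Proof.* On stopping, $\sum_j\ell_j\le\frac12$. This sum equals $\sum_j\eta^2/(\eta^2+\sigma_j^2)$, where the $\sigma_j$ are the singular values of $B$. Hence every $\sigma_j\ge\eta$.

Let $G=\eta^2I+B^{\mathsf T}B$ and $\Phi=\det G=\det(\eta^2I+BB^{\mathsf T})$, so that $\eta^{2w}\le\Phi\le3^w$. A rotation leaves $B(I-qq^{\mathsf T})$ unchanged, and $\|Bq\|^2\le2$. It therefore divides $\Phi$ by at most $1+2/\eta^2\le(4w^2)^5$. Also $3/\eta^2\le(4w^2)^5$. It is thus enough to show that a reversal multiplies $\Phi$ by at least $4w^2$.

At a reversal, $\ell=\ell_j\ge1/(4w)$. Let $y$ be the $j$th column of $\eta^2(\eta^2I+BB^{\mathsf T})^{-1}$, and put

$$g=-B^{\mathsf T}y,\qquad v=X^{\mathsf T}y+Y^{\mathsf T}Cy.$$

Then $y_j=\ell$ and $\eta^2\|y\|^2+\|g\|^2=\eta^2\ell$. By construction $v+\mathrm ig=\overline Z^{\mathsf T}(y+\mathrm iCy)$. Hence $\|v\|^2\le2\ell$ and

$$Xv=y+Yg,\qquad Yv=Cy-Xg,\qquad Bv=-(X+CY)g.$$

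It follows that

$$(Xv)_j\ge\ell-\eta\sqrt\ell,\qquad\|Bv\|\le\eta\sqrt{2\ell},\qquad v^{\mathsf T}Gv\le4\eta^2\ell.$$

Let $b^{\mathsf T}$ be row $j$ of $B$. The reversal replaces it by a row $b'^{\mathsf T}$ which differs from it by $\pm2$ times row $j$ of $X$. Thus

$$|b'^{\mathsf T}v|\ge2\ell-(2+\sqrt2)\eta\sqrt\ell\ge\ell.$$

The positive definite matrix $G_0=G-bb^{\mathsf T}$ satisfies $\det G_0/\det G=1-b^{\mathsf T}G^{-1}b=\ell$. By the Cauchy–Schwarz inequality, the reversal multiplies $\Phi$ by

$$\ell\,(1+b'^{\mathsf T}G_0^{-1}b')\ge\ell\,\frac{(b'^{\mathsf T}v)^2}{v^{\mathsf T}G_0v}\ge\frac{\ell^2}{4\eta^2}\ge4w^2.\qquad\square$$

## 5. The initial factorization

We treat the nodes in turn, children first. At node $t$ we begin with every frame in $U_t$ equal to $I$. Then $\operatorname{Im}U_t=\Pi-I$, and (3.3) holds if the columns of $W_t$ are the normalized indicator vectors of the labels in $S_t$. We form such a $Q_t$ as a product of reflections.

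We build $F_t$ by $2f_t$ modifications. The first $f_t$ produce $-2I$, and the others add the outer products of the columns of the Cholesky factor of $F_t+2I$. All partial sums have norm at most two. Each child $c$ then supplies its frame as a product of $w_c$ rotations. Steps 1–5 absorb all these changes in $O(f_t^3)$ operations, and meanwhile nothing is passed to the parent.

To continue, we must express the resulting $Z_t$ by means of only $w_t$ rotations.

LEMMA 5.1 *A frame $Z$ of order $w$ can be written, in $O(w^3)$ operations, as $R_1\cdots R_wO$, where each $R_j$ has the form $R(q,\theta)$ and $O$ is real and orthogonal.*

*Proof.* Let the first column be $a+\mathrm ib$. If $b\ne0$, put $q=b/\|b\|$ and $\theta=\arg(q^{\mathsf T}a+\mathrm i\|b\|)$; otherwise put $\theta=0$. Then $R(q,-\theta)$ makes this column real, and a real reflection reduces it to its first component. By unitarity the matrix is now $\operatorname{diag}(\pm1,Z')$, and we repeat the process on $Z'$. Finally we collect the reflections $G$ on the right, using $GR(q,\theta)=R(Gq,\theta)G$. □

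We replace $Z_t$ by $R_1\cdots R_{w_t}$ and $Q_t$ by $\operatorname{diag}(I,O)Q_t$. This leaves $U_tQ_t$ unchanged and so preserves (3.3).

When all the nodes have been treated, we set $C_t=I$ and compute the QR factorizations of Section 4 afresh. We form each $D_t$ and insert it row by row, starting from $\Gamma_t=0$, by $O(f_t)$ applications of Lemma 4.1. Lastly we apply (4.1).

*Proof of Theorem 2.2 in exact arithmetic.* Lemma 3.1, Theorems 3.2 and 3.3 and Lemma 4.1 give (2.3) with $E=0$. Since $\|(X_t^0)^{-1}\|^2=1+\|F_t\|^2$, part (i) follows from (3.5), (3.6) and Theorem 4.2.

Apart from reversals, the initialization costs $O(\sum f_t^3)$ and a modification at $t$ costs $O(\omega(t))$. If $k_t$ modifications pass through the interface of $t$, its reversals cost $O((w_t+k_t)(f_t^2+f_{t^+}^2))$. As $w_t\le\min(f_t,f_{t^+})$, summation gives (2.4). Each node stores $O(1)$ matrices of order $O(f_t)$. This proves (ii).

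By Lemma 2.1 and (2.3), there is a square matrix $G$ such that

$$K\oplus\begin{bmatrix}0&I_s\\ I_s&0\end{bmatrix}+M^{-\mathsf T}EM^{-1}=G\operatorname{diag}(J_t)G^{\mathsf T}. \tag{5.1}$$

The right-hand side has at most $\nu+s$ negative and at most $n-\nu+s$ positive eigenvalues. The second diagonal block on the left has $s$ eigenvalues equal to each of $\pm1$. This proves (iv).

For (v), let $\hat b=M^{\mathsf T}(b,0,0)$, which is just $b$ padded with zeros. Solve $LDL^{\mathsf T}y=T^{\mathsf T}\hat b$ by block substitution, using the QR factors of the $\Gamma_t$ and of the diagonal blocks of $L$. Then $x$ consists of the components of $Ty$ selected in Lemma 2.1. □

## 6. Quadratic programming problems

A row of $A$ need not lie within one front. Nevertheless, it can be removed or restored by two modifications.

COROLLARY 6.1 *Suppose that the entries of $H$ and $A$ are at most one in magnitude, and that an assembly tree is given for the matrix* (1.2) *with all the constraints present. After $O(\sum f_t^3)$ initial operations, and in storage $O(\sum f_t^2)$, a constraint can be added to or deleted from $\mathcal I$ in $O(\omega(t))$ amortized operations, where $t$ is the highest node whose front contains its multiplier. The inertia and solution guarantees* (iv) *and* (v) *of Theorem* 2.2 *hold for every $K(\mathcal I)$ encountered. In floating-point arithmetic they hold with $\varepsilon=p_1(\hat n)u$ for a fixed polynomial $p_1$, provided that this is less than one, however many changes are made.*

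*Proof.* Let $\mu_j$ be the multiplier of constraint $j$. Place a new variable $\zeta_j$ in the highest front which contains $\mu_j$; this at most doubles each front. Add to the quadratic form of the full matrix the term $\zeta_j^2$ if $j\in\mathcal I$, and the term $2\mu_j\zeta_j$ otherwise. Since

$$2\mu_j\zeta_j-\zeta_j^2=\mu_j^2-(\mu_j-\zeta_j)^2,$$

a change to $\mathcal I$ consists of two modifications. Dividing the form by a suitable multiple of $\max f_t$ makes $\|F_t\|\le1$ throughout.

For $j\notin\mathcal I$, every other term containing $\mu_j$ can be absorbed by adding a linear function to $\zeta_j$. This congruence has polynomially bounded norm and inverse, and does not alter the variables of $K(\mathcal I)$. It produces the direct sum of $K(\mathcal I)$, an identity matrix and one block $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ for each $j\notin\mathcal I$. We combine it with $M$ in Lemma 2.1. The proofs of (iv) and (v) then apply to $K(\mathcal I)$, with $\nu$ reduced by the number of constraints outside $\mathcal I$. The $F_t$ can be recovered from $H$, $A$ and $\mathcal I$, so the restarts described after Theorem 2.2 are available. □

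Variables fixed at simple bounds may be removed in the same way. An exchange of two constraints may pass through a singular matrix, a case for which Gould (1991) needs a special interchange of columns. Here it needs no special treatment.

The SOC can also be certified. Maintain factorizations for both $K(\mathcal I)+\tau I$ and $K(\mathcal I)-\tau I$, where $\varepsilon<\tau\le1$. If the two counts agree, (iv) proves that $K(\mathcal I)$ is nonsingular and has exactly that number of negative eigenvalues. If they differ, it proves that $K(\mathcal I)$ is within $\tau+\varepsilon$ of a singular matrix.

## 7. Conclusions

A sparse symmetric indefinite matrix has, after expansion, a bounded symmetric factorization which can be updated along one path of a fixed assembly tree. The amortized work is quadratic in the front sizes, and the backward error does not depend on conditioning. Only the sign reversals require amortization.

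The guarantees are normwise, and they concern the linear algebra rather than the termination of the active-set method. Unlike Davis & Hager, we require one tree to cover every pattern which may occur. We have not tried to minimize the constants or the polynomial $p$, and we report no numerical experiments. Whether the method can compete with bordering in practice remains to be seen.

## Appendix

Here we prove Theorem 2.2 in floating-point arithmetic. The main danger lies in Theorem 3.2, which uses the old condition (3.3) to establish the new one. An error in that condition might be multiplied at every update. We shall find a measure of it which, to first order, is not amplified at all.

Put $N=\hat n+k$, and call a quantity *small* if it is at most $u$ times a fixed polynomial in $N$. The polynomial $p$ is chosen last. The hypothesis $\varepsilon<1$ therefore allows us to assume that each of the finitely many small bounds below is less than any fixed inverse polynomial in $N$ that we need.

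We use the following standard facts (Higham, 2002, Chapters 3, 8 and 19). For matrices of order $m$, each of these operations has a normwise relative backward error of at most $u$ times a polynomial in $m$:

- forming a matrix–vector product;
- solving a triangular system;
- constructing and applying a reflection or plane rotation, including setting to zero the entries it is designed to annihilate.

The same bound holds for applying $R(q,\theta)$, which is evaluated by the same formula as a reflection.

Every computed rotation or reflection defines an exact one, on normalizing its stored vector and its cosine and sine. From now on, the frames and the $Q_t$ denote the *exact products* of these transformations, and $U_t$, $\Psi_t$, $D_t$, $L$ and $T$ are defined from them. Thus the frames are exactly unitary, and a parent and child share exactly the same interface frame. Put $\tilde F_t=Y_t^0(X_t^0)^{-1}$.

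LEMMA A.1 *There are $O(N)$ events at each node, and the following are small:*

(a) *the errors in the stored frames and in the stored $Q_t$;*

(b) *the backward errors of the QR factorizations of the derived matrices, and the errors in their stored orthogonal factors;*

(c) *the errors in the $\ell_j$;*

(d) $\|\Gamma_tJ_t\Gamma_t^{\mathsf T}-D_t\|$;

(e) $\|\tilde F_t-F_t\|$.

*Proof.* Suppose for the moment that the number of reversals is within the bound of Theorem 4.2, so that there are $O(N)$ events at each node. Unitary transformations do not amplify earlier errors, and (a) follows by summation.

By (a), the computed change in a derived matrix differs from the exact change by a small amount. The orthogonal factor in its QR factorization is a product of plane rotations, so the stored factor is accurate for the same reason as in (a). An update adds to the backward error only the error in the change, the error in multiplying it by the stored orthogonal factor, and new rounding errors. Summation gives (b).

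The smallest singular value of $[B\ \ \eta I]^{\mathsf T}$ is at least $\eta$. A small perturbation therefore makes a small change in the projector onto its range, and (c) follows. Theorem 4.2 now applies to the next reversal, which justifies our supposition by induction.

For (d), Lemma 4.1 gives $\|\Gamma_t\|_F^2=O(N)$. This remains true under rounding, because the columns are only reflected, deleted or scaled down. As in (b), the QR factors of the stored $\Gamma_t$ have a small backward error. Thus $\alpha_+g_++\alpha_-g_-$ is small. We divide only by the larger coefficient, whose magnitude is at least about $1/\sqrt2$, and the square of the computed scale factor is within $O(u)$ of $1-\tau^2$. Each application of Lemma 4.1 therefore adds a small error, independent of the earlier errors in (d).

For (e), suppose inductively that $\|\tilde F_t\|\le3$. In (3.1) we then have $\|a\|^2\ge1/10$. Also $|z^{\mathsf T}Ya|\le\frac12$, since $\|X^{\mathsf T}z\|^2+\|Y^{\mathsf T}z\|^2=1$. By considering $|\sigma|\le1$ and $|\sigma|>1$ separately, we see that the complex number in (3.1) has modulus at least $1/10$. Since $\sigma=O(1)$, part (a) shows that $q$ and $\theta$ are computed with small errors. The new frame is thus a small perturbation of a frame for $\tilde F_t+\sigma zz^{\mathsf T}$, and the real part of the latter has an inverse of norm $O(1)$. So each modification adds a small amount to $\tilde F_t-F_t$. The initial Cholesky factorization is of a matrix with eigenvalues in $[1,3]$, and also contributes a small error. □

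None of these bounds depends on how well (3.3) is satisfied.

LEMMA A.2 *At every node, $\|(\operatorname{Im}U_t)W_t\|$ is small after each update.*

*Proof.* For a unitary $U$ and a real orthogonal projector $P$, define

$$\Delta=U^{\mathsf T}U-I,\qquad\delta(U,P)=\|\Delta-(I-P)\Delta(I-P)\|_F.$$

The matrix $\Delta$ is complex symmetric. As $U^{\mathsf T}\overline U=I$, we have

$$\Delta=2\mathrm i\,U^{\mathsf T}\operatorname{Im}U,\qquad2\|(\operatorname{Im}U)P\|_F=\|\Delta P\|_F=\|P\Delta\|_F\le\delta(U,P). \tag{A.1}$$

We need four properties of $\delta$.

(P1) It does not increase when the range of $P$ is reduced. Indeed, $\delta^2=\|\Delta\|_F^2-\|(I-P)\Delta(I-P)\|_F^2$.

(P2) If $v$ is a real unit vector with $Pv=0$, the same identity gives

$$\delta(U,P+vv^{\mathsf T})\le\delta(U,P)+\sqrt2\,\|(I-P)\Delta v\|.$$

(P3) If $Pq=0$ and $R=R(q,\theta)$, then $\delta(UR,P)=\delta(U,P)$. For $\Delta$ becomes $R\Delta R+(R^2-I)$, the unitary matrix $R$ commutes with $P$, and $R^2-I=(I-P)(R^2-I)(I-P)$.

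(P4) It is Lipschitz in $U$ and $P$ in the Frobenius norm, with an absolute constant, because $\|\Delta\|\le2$.

Consider one execution of steps 1–5. Let $\delta$ be the value of $\delta(U,WW^{\mathsf T})$ before the incoming rotation, and suppose that it is below a sufficiently small absolute constant. Let $P_1=W_1W_1^{\mathsf T}$ after step 1.

Steps 1–3 have small residuals by Lemma A.1, and $\rho e^{\mathrm i\phi}$ in step 4 has a small absolute error. The derivation of (3.4) did not use (3.3). Hence there is a small $\varepsilon_0$, the same for every execution and independent of $\delta$, which bounds

$$\|P_1q\|,\qquad\|P_1q'\|,\qquad\big|\|v\|-1\big|,\qquad\|(\operatorname{Im}U')v+(\operatorname{Re}U')P_1v\|. \tag{A.2}$$

Both $q$ and $q'$ are within $O(\varepsilon_0)$ of unit vectors annihilated by $P_1$. By (P1), (P3) and (P4),

$$\delta_1:=\delta(U',P_1)\le\delta+O(\varepsilon_0).$$

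Write $v=a+b$ with $a=P_1v$. Since $\operatorname{Re}U'=\overline{U'}+\mathrm i\operatorname{Im}U'$, the last bound in (A.2) gives

$$\big\|(\operatorname{Im}U')b+\overline{U'}a+(1+\mathrm i)(\operatorname{Im}U')a\big\|\le\varepsilon_0.$$

Multiply by $2\mathrm iU'^{\mathsf T}$ and use (A.1). With $\Delta'=U'^{\mathsf T}U'-I$, we obtain

$$\Delta'b=-2\mathrm ia+g,\qquad\|g\|\le\sqrt2\,\delta_1\|a\|+2\varepsilon_0. \tag{A.3}$$

Now $\|P_1\Delta'b\|\le\delta_1\|b\|$ by (A.1). Applying $P_1$ to (A.3) therefore gives $\|a\|=O(\delta_1+\varepsilon_0)$, and so $\|b\|\ge\frac12$. Applying $I-P_1$ removes the term $-2\mathrm ia$ and leaves

$$\|(I-P_1)\Delta'b\|\le\|g\|=O(\delta_1^2+\varepsilon_0).$$

Since $\|b\|\ge\frac12$, the column produced by step 5 is within a small distance of $\pm b/\|b\|$, and we may take $\varepsilon_0$ to bound this distance too. Properties (P2) and (P4) now give

$$\delta_{\rm new}\le\delta+O(\delta^2+\varepsilon_0). \tag{A.4}$$

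The starting value of $\delta$ is small. The reduction in Lemma 5.1 is a backward stable unitary triangularization. Its triangular factor is nearly unitary and has a real diagonal, so it is within a small distance of a diagonal matrix of signs. By (P4), the single replacement of $Z_t$ in Section 5 therefore adds only a small amount to $\delta$. We include these two amounts in $\varepsilon_0$.

There are $O(N)$ executions at the node. As long as $\delta^2\le\varepsilon_0$, each adds $O(\varepsilon_0)$ by (A.4), so $\delta=O(N\varepsilon_0)$. This in turn ensures that $\delta^2\le\varepsilon_0$ when $N^2\varepsilon_0$ is below a suitable constant. The lemma follows by induction and (A.1). □

*Completion of the proof of Theorem 2.2.* Apply (3.6) with $\tilde F_t$ in place of $F_t$. By Lemma A.2, $\Psi_tW_t$ is small, and

$$\|\Psi_t-L_tD_tL_t^{\mathsf T}\|\le2\|\Psi_tW_t\|.$$

With Lemma A.1(d,e), this shows that $T^{\mathsf T}\hat KT-LDL^{\mathsf T}$ is small. Lemma A.1(c,e) and Theorem 4.2 preserve the bounds on $\|T^{-1}\|$ and on the work. Parts (i)–(iii) follow.

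The perturbation in (5.1) is small, and so is at most $\varepsilon<1$ for a suitable $p$. By Weyl's inequality it moves no eigenvalue by more than $\varepsilon$, and (iv) follows as before.

For (v), replace any zero diagonal entry of a triangular factor by $u$ during the solve. The computed $y$ satisfies

$$(L+E_1)(D+E_2)(L+E_3)^{\mathsf T}y=T^{\mathsf T}\hat b+g,$$

where the $\|E_j\|$ are small and $\|g\|$ is at most a small multiple of $\|b\|$. Let $\hat y$ be the computed value of $Ty$. By (i) and (iii), $\|\hat K\hat y-\hat b\|$ is at most a small multiple of $\|\hat y\|+\|b\|$. Write $M\hat y=(x,d,\lambda')$. Lemma 2.1 then gives, for a small $\varepsilon_1\le\frac12$,

$$\|Kx-b\|+\|d\|+\|\lambda'\|\le\varepsilon_1\big(\|x\|+\|d\|+\|\lambda'\|+\|b\|\big).$$

Since $\|b\|\le\|K\|\|x\|+\|Kx-b\|$ and $\|K\|\le\hat n$, we obtain

$$\|Kx-b\|\le2\varepsilon_1(1+\hat n)\|x\|.$$

If the residual is zero, take $\Delta K=0$. Otherwise $x\ne0$, and a multiple of a reflection maps $x$ to $b-Kx$. This matrix is symmetric and has norm $\|Kx-b\|/\|x\|$, so it is the required $\Delta K$. □
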